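# Extension Complexity of Time-Expanded Periodic Timetabling on Fixed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-expanded models for the Periodic Event Scheduling Problem (PESP) accept arbitrary costs on activity durations, but they grow quickly with the period $T$. We ask how much of this growth can be avoided by a linear program whose constraints do not depend on the costs. For every fixed connected network with free activities and treewidth $w\ge2$, the smallest such program that is exact for all duration costs has $\Theta(T^w)$ inequalities, although the underlying polytope has dimension $O(T)$. The lower bound survives a small constant additive error. When event times and arbitrary duration costs must be represented, as in the cXPESP model, a free transfer needs $\Theta(T^2)$ inequalities and a line cycle with three free activities needs $\Omega(T^3)$. For the usual linear objective, we construct line networks with a fixed number of lines and $O(T)$ activities that need $\Theta(T^w)$ inequalities, where $w$ is the treewidth of the graph recording which lines meet. All bounds are asymptotic in $T$.

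## 1 Introduction

Many public transport systems repeat their timetable every hour, and planners have to choose how finely to resolve that hour. In the Periodic Event Scheduling Problem (PESP) of Serafini and Ukovich (1989), the number $T$ of time steps is only a coefficient. In time-expanded models, it governs the number of variables.

Riedmüller and Lindner (2025) proposed such a model, cXPESP, with one column for each cycle of a line in the expanded network. It has a stronger relaxation than PESP and admits non-linear duration costs. Its drawback is size. A free transfer, which may take any duration modulo $T$, has $T^2$ arcs, and pricing a line takes $T$ shortest path computations. For linear costs, their variant cXPESP$^w$ reduces a transfer to $2T$ arcs. They report that solving the linear programs is the bottleneck, and they suggest exploiting the symmetry of the problem further.

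We determine how far reformulation can go when the constraints are independent of the costs. Consider a fixed connected network with free activities and treewidth $w\ge 2$. The smallest linear program that is exact for all duration costs has size $\Theta(T^w)$. If event times may carry costs as well, the size is $\Theta(T^{w+1})$. The cyclic symmetry is therefore worth exactly one factor of $T$.

Our lower bound applies to arbitrary sets of timetables, so it also covers bounded activities. It has three consequences.

- For arbitrary duration costs, the list of expanded arcs is a smallest formulation of a transfer, up to an absolute constant factor.
- In the same sense, the list of cycles is a smallest formulation of a line in which only three activities have variable duration.
- For the linear PESP objective and fixed $k\ge3$, there are networks with $k$ lines and $O(T)$ activities that need $\Theta(T^{k-1})$ inequalities. This is the order of the number of all timetables, up to a common shift.

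The difficulty is that a duration cost has only $T$ parameters and sees only a difference of two event times. A formulation could exploit this arithmetic, for example through variables indexed by sums of event times. We handle all such formulations by building valid inequalities from random characters of $\mathbb Z_T$ and from a bramble in the cycle matroid.

Section 2 discusses earlier work. Section 3 defines the polytopes and gives the upper bound, and Section 4 proves the lower bound. Section 5 applies it to the timetabling models. Section 6 lists limitations and open questions.

## 2 Literature Review

The arc-based time expansion of PESP is due to Kinder (2008). Borndörfer et al. (2017) used it for passenger routing and suggested the waiting arcs behind cXPESP$^w$. Lindner and Masing (2023) compared the split closures of several PESP formulations. Lindner and Reisch (2022) gave pseudo-polynomial dynamic programs for bounded treewidth, and Kolman and Koutecký (2015) gave extended formulations for general constraint satisfaction problems of bounded treewidth. Our upper bound is a routine variant of these results. We know of no published lower bound for these timetabling polytopes that is superlinear in $T$.

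The closest lower bounds concern treewidth in other settings. Aboulker et al. (2019) showed that the extension complexity of correlation polytopes is exponential in the treewidth on proper minor-closed classes. Faenza et al. (2022) showed that some 0/1 sets nearly meet the general treewidth bound. Komarath et al. (2023) obtained the exponent $w+1$ for monotone arithmetic circuits computing homomorphism polynomials. Chan et al. (2016) and Lee et al. (2015) derived size bounds from degree bounds. None of these works treats costs restricted to differences in a growing cyclic group.

We use several established ideas. The passage from formulations to non-negative factorizations goes back to Yannakakis (1991); see Braun et al. (2015) for approximate formulations. Our inequalities imitate the unique disjointness pattern of Fiorini et al. (2015). We analyze them by a corruption bound in the sense of Razborov (1992), combined with the hyperplane argument presented by Rothvoß (2017). The partition in Lemma 4.6 adapts the density-restoring step of Göös et al. (2016). The Fourier estimates are standard for Bohr sets (Tao and Vu, 2006).

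## 3 Periodic Event Scheduling and Time Expansion

### 3.1 Problem Definition

An instance consists of a directed event-activity network $N$, a period $T\ge2$, weights $\omega$, and integer bounds with $0\le u_\alpha-l_\alpha\le T-1$. A timetable assigns a time $\pi_v\in\mathbb Z_T$ to each event. The activity $\alpha=(v,v')$ then has duration
$$x_\alpha=l_\alpha+\big((\pi_{v'}-\pi_v-l_\alpha)\bmod T\big).$$
PESP minimizes $\omega^\top x$ subject to $x\le u$. We call $\alpha$ *fixed* if $u_\alpha=l_\alpha$, and *free* if $u_\alpha-l_\alpha=T-1$.

The expanded network has a node $v[t]$ for each event $v$ and time $t$. Each activity $\alpha$ becomes the set $\mathcal A(\alpha)$ of its $T(u_\alpha-l_\alpha+1)$ feasible arcs. The driving, waiting and turnaround activities of a line $L$ form its *line cycle*. The set $C_L$ consists of the cycles in the expanded line cycle that visit each event once. Its members are the cycle columns of cXPESP.

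### 3.2 The Duration Polytope

Let $H=(V,E)$ be a connected simple graph with $V=\{0,\dots,n\}$ and an arbitrary orientation. We normalize $\pi_0=0$, so that timetables are elements of $\mathbb Z_T^n$. For $e=(v,v')$, let $b_e\in\mathbb Z^n$ be the vector with $b_e\cdot\pi=\pi_{v'}-\pi_v$.

**Definition 3.1.** Let $\chi(\pi)\in\{0,1\}^{E\times\mathbb Z_T}$ have entry $1$ at $(e,x)$ exactly if $b_e\cdot\pi\equiv x \pmod T$. The *duration polytope* of $\mathcal F\subseteq\mathbb Z_T^n$ is
$$P(H,\mathcal F)=\operatorname{conv}\{\chi(\pi)\mid\pi\in\mathcal F\}.$$

Linear functions on this polytope are precisely the sums of arbitrary functions of single durations. To record event times as well, we add a *clock*: a new vertex with time $0$ that is adjacent to all events. This raises the treewidth by exactly one.

**Definition 3.2.** The *extension complexity* $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set maps affinely onto $Q$. Equations are not counted. A polyhedron $Q\supseteq P$ is an *$\eta$-relaxation* of $P$ if
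$$\min_{q\in Q}h\cdot q\ \ge\ \min_{q\in P}h\cdot q-\eta$$
for all cost vectors $h$ with entries in $[0,1]$.

Passing to a face or to an affine image does not increase extension complexity. The extension complexity of a polytope is at most its number of vertices.

### 3.3 Upper Bound on the Problem Size

**Lemma 3.3.** *Let $H$ have treewidth $w$, and let $\mathcal F\ne\emptyset$ be the set of feasible timetables for given bounds on its edges. Then $\operatorname{xc}(P(H,\mathcal F))\le |V|\,T^w$.*

*Proof.* Take a tree decomposition with at most $|V|$ bags of size at most $w+1$. For each bag, introduce a probability distribution on its feasible time assignments that is invariant under a common shift. This needs one non-negative variable per orbit, hence at most $T^w$ variables. Require adjacent bags to have equal marginals on their intersection.

Gluing the distributions along the tree gives a distribution on feasible timetables with these marginals. Conversely, a feasible timetable with a uniformly random shift gives a solution of the system. The expectation of $\chi$ is linear in the bag variables. ∎

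## 4 A Matching Lower Bound

**Theorem 4.1.** *Let $H$ be a connected simple graph with $n+1$ vertices and treewidth $w\ge2$. There are constants $c,\eta>0$, depending only on $H$, with the following property. For all $T\ge2$ and all $\mathcal F\subseteq\mathbb Z_T^n$ with $|\mathcal F|\ge2$, every $\eta$-relaxation $Q$ of $P(H,\mathcal F)$ satisfies*
$$\operatorname{xc}(Q)\ \ge\ c\,\frac{|\mathcal F|}{T^{\,n-w}}.$$

Informally, a formulation that is too small can keep track of at most $w-1$ linear forms in the event times. For each choice of such forms, we find a change of the timetable that they do not detect, which we call a pattern. We then construct inequalities that have slack $1$ when no pattern is present and slack $0$ when one is. A small formulation cannot separate these two cases.

Throughout this section, $\|t\|$ is the distance from $t\in\mathbb R$ to the nearest integer. For a vector, it is the maximum over the coordinates. Oriented cycles are vectors $\gamma\in\{0,\pm1\}^E$, and they satisfy $\sum_e\gamma_eb_e=0$. We set
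$$\delta=2^{-|E|-1},\qquad \varepsilon=\frac{\delta}{5|E|}.$$
Since $|E|\ge3$, both $4\varepsilon|E|$ and $8\varepsilon$ are smaller than $\delta$.

### 4.1 Patterns

Let $r$ be the rank function of the cycle matroid of $H$, so that $r(E)=n$. For a partition $\mathcal P$ of $E$, define
$$\operatorname{width}(\mathcal P)=n-\sum_{F\in\mathcal P}\big(n-r(E\setminus F)\big).$$

**Theorem 4.2** (Hliněný and Whittle, 2006, 2009; Amini et al., 2009). *If $H$ has treewidth $w\ge2$, then there is a family $\mathcal B$ of pairwise intersecting subsets of $E$, each of size at least two, that contains a part of every partition of width at most $w-1$.*

This combines two results. Hliněný and Whittle prove that the treewidth of a graph equals that of its cycle matroid. Hence there is no tree with leaf set $E$ in which every inner node induces a partition of width at most $w-1$. The duality theorem of Amini et al., applied to matroid treewidth, then gives a non-principal bramble, which is the family $\mathcal B$.

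**Lemma 4.3.** *To each subspace $U\subseteq\mathbb R^n$ that is spanned by integer vectors and has dimension at most $w-1$, one can assign $F_U\in\mathcal B$ and $y_U\in U^\perp$ such that*

1. *$b_e\cdot y_U=0$ for all $e\notin F_U$;*
2. *for every $\emptyset\ne F'\subsetneq F_U$, some oriented cycle $\gamma$ satisfies $\big\|\sum_{e\in F'}\gamma_e\,b_e\cdot y_U\big\|\ge\delta$.*

*In particular, $\|b_e\cdot y_U\|\ge\delta$ for all $e\in F_U$.*

*Proof.* The map $y\mapsto(b_e\cdot y)_{e\in E}$ is injective. Its image $Z$ is the orthogonal complement of the oriented cycles. Let $D\subseteq Z$ be the image of $U^\perp$. Write $Z_F$ and $D_F$ for the subspaces of vectors supported in $F$. Then $\dim Z_F=n-r(E\setminus F)$.

Consider pairs of a partition $\mathcal P$ and a part $F\in\mathcal P\cap\mathcal B$ with
$$\operatorname{width}(\mathcal P)+\dim Z_F-\dim D_F\le w-1.\tag{1}$$
The pair $(\{E\},E)$ qualifies, because its width is $0$ and $\dim Z-\dim D=\dim U$. Choose a pair with $|F|$ minimal, and set $F_U=F$.

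Let $F=F'\mathbin{\dot\cup}F''$ with both parts non-empty. We claim that some vector of $D_F$ leaves $Z$ when its entries outside $F'$ are set to zero. Otherwise $D_F$ is a subspace of $Z_{F'}\oplus Z_{F''}$, say of codimension $k\ge0$. Splitting $F$ gives a partition $\mathcal P'$ with
$$\operatorname{width}(\mathcal P')+k=\operatorname{width}(\mathcal P)+\dim Z_F-\dim D_F\le w-1.$$
So some part of $\mathcal P'$ lies in $\mathcal B$. It meets $F\in\mathcal B$, and by symmetry we may assume that it is $F'$. The space $D_{F'}=D_F\cap Z_{F'}$ has codimension at most $k$ in $Z_{F'}$. Thus $(\mathcal P',F')$ satisfies (1), which contradicts minimality.

Let $Y=\{y\in U^\perp\mid b_e\cdot y=0\text{ for all }e\notin F\}$. By the claim, each $F'$ has an oriented cycle $\gamma$ for which the integer vector $\psi_{F'}=\sum_{e\in F'}\gamma_eb_e$ is not orthogonal to $Y$.

Take a basis of $Y$ consisting of integer vectors, and combine it with independent uniform coefficients from $[0,1]$ to obtain $y$. Each $\psi_{F'}\cdot y$ is uniform modulo $1$, so $\|\psi_{F'}\cdot y\|<\delta$ has probability $2^{-|E|}$. There are fewer than $2^{|E|}$ sets $F'$, and hence some $y$ satisfies property 2. The last assertion is the case $F'=\{e\}$, which is allowed since $|F|\ge2$. ∎

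### 4.2 Valid Inequalities

We first fix further constants. Let $\mathbf e$ be the standard character of $\mathbb R/\mathbb Z$. For a positive integer $d$, put $\Phi=\{-d,\dots,d\}^n$ and $\rho=1/(3|\Phi|)$, and define
$$g(y)=\prod_{i=1}^n\left|\frac{1+\mathbf e(y_i)}2\right|^{2d}=\sum_{\varphi\in\Phi}\hat g(\varphi)\,\mathbf e(\varphi\cdot y).$$
The coefficients $\hat g(\varphi)=\prod_i4^{-d}\binom{2d}{d+\varphi_i}$ are positive and sum to $1$. The largest is $\hat g(0)$, so $\hat g(0)\ge3\rho$.

On the set $\|y\|>\varepsilon$, the function $g$ decays exponentially in $d$, whereas $\rho$ decays polynomially. We fix $d$ so large that $g\le\rho$ on this set. Since $g\le1$ everywhere, every random vector $y$ satisfies
$$\Pr\big[\|y\|\le\varepsilon\big]\ \ge\ \mathbb E\,g(y)-\rho.\tag{2}$$

Let $\mathcal U$ be the finite set of subspaces of dimension at most $w-1$ spanned by subsets of $\Phi$. Set
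$$p=|\mathcal U|,\qquad m=2|\Phi|,\qquad J=\mathcal U\times\{1,\dots,m|E|\},\qquad\sigma=\rho^{|J|}.$$
None of these depends on $T$. The indices in $J$ with first entry $U$ form the *block* of $U$. Define $t^U_j=y_U$ for $j$ in this block, and $t^U_j=0$ otherwise. For an additional symbol $*$, define $t^*_j=0$ for all $j$.

Now let $\theta\in\mathbb Z_T^J$ and $(e,x)\in E\times\mathbb Z_T$. Let $\tau$ be either $*$ or a subspace $U\in\mathcal U$ with $e\in F_U$. We say that $(e,x)$ has *type* $\tau$ if
$$\big\|\theta_jx/T-b_e\cdot t^\tau_j\big\|\le4\varepsilon\tag{3}$$
holds for all but at most $m-1$ indices $j\in J$.

A pair has at most one type. Indeed, if it had type $U$ and another type, some index in the block of $U$ would satisfy (3) for both. This would give $\|b_e\cdot y_U\|\le8\varepsilon<\delta$.

Given a timetable $\pi$, the type of an edge $e$ is the type of $(e,b_e\cdot\pi)$. Fix an edge $e_U\in F_U$ for each $U\in\mathcal U$, and define
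$$f_\theta(\pi)=1-\big|\{U\in\mathcal U\mid e_U\text{ has type }U\}\big|+p\,\big|\{e\in E\mid e\text{ has no type}\}\big|.$$
Counting instead the $U$ for which $e_U$ does not have type $U$, we can write
$$f_\theta(\pi)=h^\theta\cdot\chi(\pi)-(p-1)\quad\text{with}\quad h^\theta\in[0,2p]^{E\times\mathbb Z_T}.\tag{4}$$
Call $(\pi,\theta)$ *quiet* if $\|\theta_j\pi/T\|\le\varepsilon$ for all $j\in J$, and *tight* if $f_\theta(\pi)=0$.

**Lemma 4.4.** *Let $\pi\in\mathbb Z_T^n$.*

1. *$f_\theta(\pi)\ge0$ for all $\theta$.*
2. *If $(\pi,\theta)$ is quiet, then $f_\theta(\pi)=1$. The pair is quiet for at least a $\sigma$-fraction of all $\theta$.*
3. *If some $U\in\mathcal U$ satisfies $\|\theta_j\pi/T-t^U_j\|\le2\varepsilon$ for all but at most $m-1$ indices $j$, then $(\pi,\theta)$ is tight.*

*Proof.* 1. The claim is clear if some edge has no type, so assume that all edges have one. Let $F'\subseteq F_U$ be the set of edges of type $U$. The block of $U$ has more than $(m-1)|E|$ indices, so one of them satisfies (3) for all edges at once.

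At this index $j$, the number $\theta_j\,b_e\cdot\pi/T$ is within $4\varepsilon$ of $b_e\cdot y_U$ modulo $1$ if $e\in F'$, and within $4\varepsilon$ of $0$ otherwise. Summing along any oriented cycle $\gamma$ gives
$$\Big\|\sum_{e\in F'}\gamma_e\,b_e\cdot y_U\Big\|\le4\varepsilon|E|<\delta.$$
By Lemma 4.3, $F'$ is empty or equal to $F_U$. The sets $F_U$ intersect pairwise and types are unique, so at most one $U$ occurs as a type. Hence $f_\theta(\pi)\ge0$.

2\. Each $b_e$ has at most two non-zero entries, and these are $\pm1$. In a quiet pair, all edges therefore have type $*$, and $f_\theta(\pi)=1$. For uniform $\theta_j$,
$$\mathbb E\,g(\theta_j\pi/T)=\sum_{\varphi:\ \varphi\cdot\pi\equiv0}\hat g(\varphi)\ge3\rho.$$
Now apply (2) and use the independence of the $\theta_j$.

3\. The edges in $F_U$ have type $U$, and all other edges have type $*$. ∎

### 4.3 Quiet and Tight Pairs

The next lemma says that a well-spread set of timetables, multiplied by a random residue, comes close to every point that its constant linear forms permit.

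**Lemma 4.5.** *Let $\emptyset\ne R\subseteq\mathbb Z_T^n$, $K>0$ and $0\in\Phi_0\subseteq\Phi$. Suppose that for each $\varphi\in\Phi\setminus\Phi_0$, the map $\pi\mapsto\varphi\cdot\pi\bmod T$ takes every value on at most $|R|/K$ elements of $R$. Then there is an exceptional set of at most $T/(\rho^2K)$ residues such that every other $\vartheta\in\mathbb Z_T$ has the following property. If $z\in\mathbb R^n$ satisfies*
$$\varphi\cdot(\vartheta\pi/T-z)\in\mathbb Z\qquad\text{for all }\varphi\in\Phi_0,\ \pi\in R,\tag{5}$$
*then at least $\rho|R|$ elements $\pi\in R$ satisfy $\|\vartheta\pi/T-z\|\le\varepsilon$.*

*Proof.* Put
$$\beta_\varphi(\vartheta)=\mathbb E_{\pi\in R}\,\mathbf e(\vartheta\,\varphi\cdot\pi/T),\qquad\Delta(\vartheta)=\sum_{\varphi\in\Phi\setminus\Phi_0}\hat g(\varphi)\,|\beta_\varphi(\vartheta)|.$$
By orthogonality, $\mathbb E_\vartheta|\beta_\varphi|^2$ is the probability that $\varphi$ agrees modulo $T$ on two independent elements of $R$. For $\varphi\notin\Phi_0$, this is at most $1/K$. The Cauchy–Schwarz inequality gives $\mathbb E_\vartheta\Delta^2\le1/K$.

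Call $\vartheta$ exceptional if $\Delta(\vartheta)>\rho$. Markov's inequality bounds the number of such residues as claimed. For any other $\vartheta$, condition (5) yields
$$\mathbb E_{\pi\in R}\,g(\vartheta\pi/T-z)\ \ge\ \sum_{\varphi\in\Phi_0}\hat g(\varphi)-\Delta(\vartheta)\ \ge\ 2\rho,$$
and (2) finishes the proof. ∎

For $S\subseteq\mathbb Z_T^n$ and $W\subseteq\mathbb Z_T^J$, let $\operatorname{quiet}(S,W)$ and $\operatorname{tight}(S,W)$ be the numbers of quiet and tight pairs in $S\times W$, each divided by $T^{|J|}$.

**Lemma 4.6.** *There is a constant $C$, depending only on $H$, such that for all $S$ and $W$,*
$$\operatorname{quiet}(S,W)\ \le\ \sigma^{-1}\operatorname{tight}(S,W)+C\,T^{n-w}.$$

*Proof.* Put $q=w!\,d^{\,w}\,T^{n-w}$. A set on which $w$ linearly independent forms from $\Phi$ are constant modulo $T$ has at most $q$ elements. To see this, choose a non-singular $w\times w$ submatrix of the forms and fix the other $n-w$ coordinates. By the Smith normal form, the number of solutions modulo $T$ is at most the absolute value of the determinant, which is at most $w!\,d^{\,w}$.

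*Step 1: Cutting $S$ into pieces.* Let $S'$ be the part of $S$ not yet assigned to a piece. While $|S'|>q$, set
$$K=(|S'|/q)^{1/|\Phi|}>1$$
and start with $R=S'$. As long as some $\varphi\in\Phi$ is non-constant on $R$ but takes one value on more than $|R|/K$ elements, replace $R$ by these elements.

Each replacement makes another form constant, and the zero form is constant from the start. So there are fewer than $|\Phi|$ replacements, and the final set satisfies $|R|>|S'|/K^{|\Phi|}=q$. Declare $R$ a piece and remove it from $S'$.

*Step 2: One piece.* Fix a piece $R$, together with $S'$ and $K$ from the time of its construction. Let $\Phi_0$ be the set of forms in $\Phi$ that are constant on $R$, and let $U$ be their span. Since $|R|>q$, we have $U\in\mathcal U$.

Identify $J$ with $\{1,\dots,|J|\}$. Given $\theta$, define sets $R=R_0\supseteq R_1\supseteq\dots\supseteq R_{|J|}$ as follows. If
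$$\{\pi\in R_{j-1}\mid\|\theta_j\pi/T-t^U_j\|\le2\varepsilon\}$$
has at least $\rho|R_{j-1}|$ elements, take this set as $R_j$. Otherwise *skip* $j$ and put $R_j=R_{j-1}$.

All these sets have at least $\sigma|R|$ elements. Lemma 4.5 thus applies to $R_{j-1}$ with $\Phi_0$ and with $\sigma K$ in place of $K$. Call $j$ a *failure* if $\theta_j$ is exceptional for $R_{j-1}$.

The set $R_{j-1}$ depends only on $\theta_1,\dots,\theta_{j-1}$. For uniform $\theta$, the probability of a failure at $j$, conditioned on these residues, is therefore at most $1/(\rho^2\sigma K)$. By a union bound over the $m$-subsets of $J$, the probability of at least $m$ failures is at most
$$\Big(\frac{|J|}{\rho^2\sigma K}\Big)^m=\Big(\frac{C_1q}{|S'|}\Big)^2,\qquad\text{where } C_1=\Big(\frac{|J|}{\rho^2\sigma}\Big)^{|\Phi|}.$$

Suppose that $\theta$ has fewer than $m$ failures and that $(\pi^\circ,\theta)$ is quiet for some $\pi^\circ\in R$. The point $z=\theta_j\pi^\circ/T+t^U_j$ satisfies (5) for $\vartheta=\theta_j$, because the forms in $\Phi_0$ are constant on $R$ and $t_j^U\in U^\perp$. Moreover, $\|z-t^U_j\|\le\varepsilon$. By Lemma 4.5, only failures can be skipped. By Lemma 4.4(3), every element of $R_{|J|}$ then forms a tight pair with $\theta$.

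Thus each $\theta$ with fewer than $m$ failures has either no quiet partner in $R$ or at least $\sigma|R|$ tight partners. Summing over $\theta\in W$ gives
$$\operatorname{quiet}(R,W)\le\sigma^{-1}\operatorname{tight}(R,W)+|R|\min\big\{1,(C_1q/|S'|)^2\big\}.\tag{6}$$

*Step 3: Summation.* Number the elements of $S$, starting with the at most $q$ unassigned ones and continuing through the pieces in reverse order of construction. Each element of a piece receives a number at most the corresponding $|S'|$. Each unassigned element contributes at most $1$ to $\operatorname{quiet}(S,W)$. These contributions and the error terms in (6) sum to at most
$$\sum_{i\ge1}\min\{1,(C_1q/i)^2\}\le\int_0^\infty\min\{1,(C_1q/s)^2\}\,ds=2C_1q.$$
Hence $C=2C_1\,w!\,d^{\,w}$ suffices. ∎

### 4.4 Proof of Theorem 4.1

Set $\eta=\sigma^2/(4p)$, and let $Q$ be an $\eta$-relaxation with $\operatorname{xc}(Q)=s$. By (4) and Lemma 4.4(1), the affine function
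$$\xi\mapsto h^\theta\cdot\xi-(p-1)+\sigma^2/2$$
is non-negative on $Q$ for every $\theta$. By Farkas' lemma, on the extended formulation it equals a non-negative constant plus a non-negative combination of the $s$ slacks. Evaluate this identity at a preimage of each $\chi(\pi)$. It follows that the matrix
$$M(\pi,\theta)=f_\theta(\pi)+\sigma^2/2\qquad(\pi\in\mathcal F,\ \theta\in\mathbb Z_T^J)$$
is a sum of $s+1$ non-negative matrices of rank at most one. The entries of $M$, and hence those of the summands, are at most $B=2+p|E|$.

For a matrix $M'$ of this format, define
$$\Lambda(M')=T^{-|J|}\Big(\sum_{(\pi,\theta)\text{ quiet}}M'(\pi,\theta)-\sigma^{-1}\sum_{(\pi,\theta)\text{ tight}}M'(\pi,\theta)\Big).$$
Lemma 4.4(2) gives
$$\Lambda(M)\ge\sigma|\mathcal F|-\sigma^{-1}\cdot\frac{\sigma^2}2|\mathcal F|=\frac\sigma2|\mathcal F|.$$

Each summand is $B$ times the outer product of two vectors with entries in $[0,1]$. It is therefore $B$ times a convex combination of indicator matrices of sets $S\times W$. By Lemma 4.6, its $\Lambda$-value is at most $BC\,T^{n-w}$. We conclude that
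$$s+1\ge\frac{\sigma\,|\mathcal F|}{2BC\,T^{n-w}}.$$
Finally, $Q$ contains two distinct points and all its coordinates are bounded below. So $Q$ is not an affine space, and $s\ge1$. The theorem follows with $c=\sigma/(4BC)$. ∎

**Corollary 4.7.** *Fix a connected simple network with free activities and treewidth $w\ge2$. Its duration polytope has extension complexity $\Theta(T^w)$. If event times are recorded as well, the extension complexity is $\Theta(T^{w+1})$.*

*Proof.* Apply Lemma 3.3 and Theorem 4.1 to the set of all timetables, first without and then with a clock. ∎

## 5 Consequences for Timetabling Models

### 5.1 cXPESP$^w$: Limits of Linearizing Transfers

A transfer $\alpha=(v,v')$ is coupled to the rest of cXPESP through the times of its two events, and it enters the objective through its duration. A replacement for its arcs that supports all duration costs must therefore describe
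$$P_\alpha=\operatorname{conv}\{(\mathbf 1_t,\mathbf 1_{t'},\mathbf 1_{t'-t})\mid(v[t],v'[t'])\in\mathcal A(\alpha)\}\subseteq\mathbb R^{3T},$$
where $\mathbf 1_t$ is the unit vector of $t\in\mathbb Z_T$.

**Corollary 5.1.** *There is an absolute constant $c_2>0$ such that, for all periods and bounds,*
$$c_2\,|\mathcal A(\alpha)|\le\operatorname{xc}(P_\alpha)\le|\mathcal A(\alpha)|.$$
*For a free transfer, $\operatorname{xc}(P_\alpha)=\Theta(T^2)$.*

*Proof.* The two events and the clock form a triangle, so $P_\alpha=P(K_3,\mathcal F)$ with $|\mathcal F|=|\mathcal A(\alpha)|$. Apply Theorem 4.1 with $n=w=2$. The upper bound counts vertices. ∎

The waiting arcs of cXPESP$^w$ avoid this bound because a linear cost needs only the mean duration.

### 5.2 cXPESP: Limits of Compressing Line Cycles

For a line $L$, let $P_L$ be the convex hull of the 0/1 vectors that record the event times and activity durations of the cycles in $C_L$. The pricing problem of cXPESP minimizes duration costs plus dual prices on nodes, which is a linear function on $P_L$.

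**Corollary 5.2.** *Let the line cycle of $L$ have $k\ge3$ activities. Prescribe the durations of all but three of them, and let $C'\subseteq C_L$ be the set of cycles that remain. If $|C'|\ge2$, then*
$$c_3\,|C'|\le\operatorname{xc}(P_L)\le\min\{|C_L|,\ (k+1)T^3\},$$
*where $c_3>0$ is an absolute constant.*

*Proof.* The line cycle and the clock form a wheel, which has treewidth $3$. Lemma 3.3 and the vertex count give the upper bound.

Prescribing durations defines a face of $P_L$. On this face, the events fall into three groups, and times within a group differ by constants. Keep one event from each group and shift the indices accordingly. This maps the face onto $P(K_4,\mathcal F)$ with $|\mathcal F|=|C'|$. Apply Theorem 4.1 with $n=w=3$. ∎

**Example 5.3.** Suppose that both turnarounds of $L$ are free, and let $\alpha$ be any further activity of the line. Leaving these three open gives $|C'|=T^2(u_\alpha-l_\alpha+1)$. If $\alpha$ is free too, then $\operatorname{xc}(P_L)\ge c_3T^3$. This matches the exponent of $T$ in the $O(kT^3)$ pricing algorithm of Riedmüller and Lindner. If all other activities are fixed, then $C'=C_L$, and the full set of cycle columns is a smallest formulation of $P_L$ up to a constant factor.

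### 5.3 PESP: The Linear Objective

Non-linear costs are not needed for the lower bound, because many transfers between the same two lines can simulate them.

**Theorem 5.4.** *Fix a connected simple graph $H$ of treewidth $w\ge2$. For every $T\ge2$, there is a line network with the following properties.*

1. *Its lines are the vertices of $H$, and two lines share a stop exactly if they are adjacent. It has $O(T)$ activities. All vehicle activities are fixed and all transfers are free.*
2. *Among the polyhedra $Q$ for which $\min_{x\in Q}\omega^\top x$ equals the PESP optimum for every $\omega\ge0$, the least extension complexity is $\Theta(T^w)$.*

*Proof.* For each edge of $H$, create $T$ stops served by exactly its two lines. Each line visits its stops in any order, between two private terminals. Fix the durations of its activities so that they sum to a multiple of $T$. Up to a common shift, a timetable is then a vector $\pi\in\mathbb Z_T^n$ of line offsets.

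Make all transfers free. The duration of each is a function of one residue $b_e\cdot\pi$, and hence a linear function of $\chi(\pi)$. Lemma 3.3 gives the upper bound.

For $e=(v,v')$ and $i\in\mathbb Z_T$, select one transfer from line $v$ to line $v'$ at the $i$-th stop of $e$. Choose its lower bound so that its slack $x_\alpha-l_\alpha$ is
$$s_{e,i}=(b_e\cdot\pi-i)\bmod T.$$
Then
$$s_{e,i+1}-s_{e,i}=T\,\chi(\pi)_{e,i}-1,\qquad\sum_is_{e,i}=\binom T2.\tag{7}$$
Let $P'$ be the convex hull of the vectors $s$. By the first identity, $P'$ maps affinely onto $P(H,\mathbb Z_T^n)$.

Let $Q$ be as in property 2, and let $Q'$ be its image in the selected slack coordinates. The polyhedra $Q'$ and $P'$ have the same minima for all non-negative weights, so they become equal after adding the non-negative orthant. By the second identity in (7), the coordinate sum is constant on $P'$. Hence $P'$ is the face of $Q'$ on which this sum is minimal. Theorem 4.1 now gives
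$$\operatorname{xc}(Q)\ge\operatorname{xc}(P')\ge cT^w.\qquad∎$$

For $H=K_k$, there are $T^{k-1}$ timetables up to a common shift. Using one variable for each of them is then optimal up to a factor depending only on $k$.

**Remark 5.5.** The number of activities in Theorem 5.4 has to grow with $T$. The vertices of the convex hull of feasible duration vectors $x$ arise from spanning tree structures (Nachtigall, 1998), so their number is bounded in terms of the network alone.

## 6 Conclusions

For every fixed connected network with free activities and treewidth $w\ge2$, a cost-independent linear formulation for arbitrary duration costs needs $\Theta(T^w)$ inequalities. Beyond removing the common shift, no use of the arithmetic of $\mathbb Z_T$ lowers this exponent. In particular, the linearization in cXPESP$^w$ does not extend to a formulation for all duration costs. The same exponents occur for the linear PESP objective on line networks with $O(T)$ activities.

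Our constants $c$ and $\eta$ are extremely small, so the results give no useful numerical bound for $T=60$. They concern formulation size, and they do not bound the number of columns generated for a single objective. They also leave room for smaller formulations tailored to one cost function or to convex costs. It remains to find the right dependence on the network, and to decide whether the exponent $w$ persists for every constant approximation factor.

## References

- P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, J. Seif (2019). Extension complexity of the correlation polytope. *Oper. Res. Lett.* 47.
- O. Amini, F. Mazoit, N. Nisse, S. Thomassé (2009). Submodular partition functions. *Discrete Math.* 309.
- R. Borndörfer, H. Hoppmann, M. Karbstein (2017). Passenger routing for periodic timetable optimization. *Public Transport* 9.
- G. Braun, S. Fiorini, S. Pokutta, D. Steurer (2015). Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* 40.
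- S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer (2016). Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63.
- Y. Faenza, G. Muñoz, S. Pokutta (2022). New limits of treewidth-based tractability in optimization. *Math. Program.* 191.
- S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf (2015). Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62.
- M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman (2016). Rectangles are nonnegative juntas. *SIAM J. Comput.* 45.
- P. Hliněný, G. Whittle (2006). Matroid tree-width. *European J. Combin.* 27. Addendum (2009), *European J. Combin.* 30.
- M. Kinder (2008). *Models for Periodic Timetabling.* Thesis, TU Berlin.
- P. Kolman, M. Koutecký (2015). Extended formulation for CSP that is compact for instances of bounded treewidth. *Electron. J. Combin.* 22.
- B. Komarath, A. Pandey, C. S. Rahul (2023). Monotone arithmetic complexity of graph homomorphism polynomials. *Algorithmica* 85.
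- J. R. Lee, P. Raghavendra, D. Steurer (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC 2015.*
- N. Lindner, B. Masing (2023). On the split closure of the periodic timetabling polytope. arXiv:2306.02746.
- N. Lindner, J. Reisch (2022). An analysis of the parameterized complexity of periodic timetabling. *J. Sched.* 25.
- K. Nachtigall (1998). *Periodic Network Optimization and Fixed Interval Timetables.* Habilitation thesis, Universität Hildesheim.
- A. A. Razborov (1992). On the distributional complexity of disjointness. *Theoret. Comput. Sci.* 106.
- S. Riedmüller, N. Lindner (2025). Column generation for periodic timetabling. arXiv:2510.12466.
- T. Rothvoß (2017). The matching polytope has exponential extension complexity. *J. ACM* 64.
- P. Serafini, W. Ukovich (1989). A mathematical model for periodic scheduling problems. *SIAM J. Discrete Math.* 2.
- T. Tao, V. Vu (2006). *Additive Combinatorics.* Cambridge University Press.
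- M. Yannakakis (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43.
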